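# Online Learning with Spectral Interval Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-variation and small-loss bounds each describe one way in which an online problem can be easy. We show that both follow from a much stronger inequality about the Fourier transform $\hat g$ of the gradient sequence. For every $p>0$, the regret on a convex domain of diameter $D$ can be kept below $4\cdot2^{1/p}D\|\hat g\|_{L^p}$. The case $p=2$ is the usual adaptive-gradient bound. The non-convex range $p<1$ also covers slow drift, unknown periods, narrow spectral peaks, and hidden linear dynamics of any dimension. For smooth losses, one algorithm attains these guarantees on every interval, up to logarithmic and additive terms, with one gradient query per round. It competes with linear gradient predictors of unlimited memory at a price given by the Euclidean norm of their coefficients, and this price is necessary. Our main tool is an individual-sequence counterpart of the Kolmogorov–Szegő formula. If the distribution of the spectrum's magnitude is known but its arrangement is not, the minimax prediction error is, within a constant factor, the geometric mean of the *larger half* of the spectrum.

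## I. Introduction

In online convex optimization (OCO) [1], a learner picks $x_t$ from a convex set $\mathcal X$ in rounds $t=1,\dots,T$, pays a convex loss $f_t(x_t)$, and observes $g_t=\nabla f_t(x_t)$. When the environment changes, one asks for small regret on every interval $I=[r,s]$ and against every comparator sequence:
$$\mathrm{Reg}_I(u)=\sum_{t\in I}\big(f_t(x_t)-f_t(u_t)\big),\qquad P_I=\sum_{t=r+1}^s\|u_t-u_{t-1}\|.$$
A fixed comparator gives the *interval regret* [2], [3]. Its worst-case order is $\sqrt{|I|}$, up to logarithmic factors.

Smooth losses permit better bounds. Xie, Wang, Zhao and Zhou [7] recently obtained $\tilde O(\sqrt{\min\{V_I,F_I\}})$, where $F_I$ is the loss of the best decision on $I$ and
$$V_I=\sum_{t=r+1}^s\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2$$
is the gradient variation [8]. Their algorithm covers three kinds of environment at once: slowly varying, small-loss, and worst-case. We ask what these bounds have in common, and how many kinds of environment a single algorithm can cover.

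Call a square-summable real sequence $a=(1,a_1,a_2,\dots)$ a *filter*. For vectors $v_1,\dots,v_n$, with $v_t=0$ for $t\le0$,$$V(a;v)=\sum_{t=1}^n\Big\|\sum_{k\ge0}a_kv_{t-k}\Big\|^2\tag{1}$$
is the error of the linear predictor defined by $a$. Optimistic online learning [9] turns any filter chosen in advance into regret $O(\sqrt{V(a;g)})$. Small-loss bounds come from $a=(1)$ and gradient-variation bounds from $a=(1,-1)$. These two choices are fragile: a single steadily rotating gradient makes both errors linear in $T$.

The best filter in hindsight is described by the Fourier transform $\hat v(z)=\sum_tv_tz^{t-1}$, $|z|=1$. By Szegő's theorem, its error is at most the geometric mean of $\|\hat v\|^2$. The learner does not know this filter, however, and it has as many parameters as there are rounds. Standard online regression pays for its order or for its $\ell_1$ norm, and either cost can erase the whole gain.

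We show that much of Szegő's bound can be attained anyway. Table I compares the guarantees.

**Table I.** Interval regret against a fixed $u$, omitting logarithmic factors and additive smoothness terms. Here $v_t=\nabla f_t(u)$. The third and fourth rows result from using standard regression algorithms to supply the optimism.

| Method | Regret |
|---|---|
| [3], [4] | $\sqrt{\lvert I\rvert}$ |
| [7] | $\sqrt{\min\{V_I,F_I\}}$ |
| Order-$m$ least squares [14], [15] | $\sqrt{V(a;v)+m}$, for $a$ of order $m$ |
| Exponentiated gradient [16] | $\sqrt{V(a;v)}+\lVert a\rVert_{\ell_1}$ |
| **Theorem 1** | $\lVert a\rVert_{\ell_2}\sqrt{V(a;v)}$, for $a$ of any order |
| **Theorem 1** | $2^{1/p}\lVert\hat v\rVert_{L^p}$, for each fixed $p>0$ |

The contributions are as follows.

- **A spectral interval regret bound.** We define the *spectral floor* of a sequence and show that it controls interval dynamic regret (Theorem 1). It recovers the three bounds of [7] up to logarithmic factors. It is also subadditive, so a sum of a few easy sequences is easy. It can be $O(1)$ while the earlier measures give only $\tilde\Omega(\sqrt T)$ (Proposition 1).
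- **Matching lower bounds.** The factor $\|a\|_{\ell_2}$ is necessary. In the scale-free version of our bound, the constant $2^{1/p}$ is optimal up to a factor $O(1/p)$ (Theorems 2 and 3).
- **A universal Szegő theorem.** For every bounded positive profile of spectral magnitudes, we determine the minimax prediction error within a factor $2\sqrt2$ (Theorem 4).

Section II reviews earlier work, and Section III defines the spectral floor. Section IV gives the algorithm, Section V its scale-free version and the lower bounds, and Section VI the applications. Section VII concludes. Proofs omitted from the text are in the appendices.

## II. Related Work

### A. Non-Stationary Online Learning

Interval guarantees were developed in [2]–[4], refined to small losses in [5], and combined with changing comparators in [6]. Gradient-variation dynamic regret is due to [10], and its interval version to [7]. Yu and Zhao [12] give a general reduction from optimistic bounds to gradient-variation bounds. We borrow two tools from this line: the optimistic Prod update of [13], and the cancellation by negative Bregman divergences of [11], which [7] brought to interval regret.

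### B. Problem-Dependent Regret Bounds

Learning the optimism from a class of predictors was proposed in [9]. For $p\ge1$ the condition $\|\hat g\|_{L^p}\le1$ is convex, and such sequences can be predicted by running the algorithms of [16], [17] on Fourier features, with a logarithmic loss at $p=1$. Our interest is in $p<1$, the range that contains gradient variation. Alternating regret [24], [25] exploits a different spectral property, a zero at one known frequency, with dimension-dependent bounds. Our bounds are dimension-free and hold on every convex domain.

### C. Universal Linear Prediction

Universal linear predictors typically pay for the model order [14], [15]. Adaptation to filters of small Euclidean norm was studied under Gaussian noise in [20]. For marginally stable linear systems, the guarantees of [21] depend on the hidden dimension, and the dimension-free guarantees of [22] restrict the eigenvalues.

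Our predictor is ordinary ridge regression. Bounding its error through its leverage is standard [15], [19]. In one dimension, the determinant identity in Lemma 2 is a form of the conversion-factor identity of fast least-squares filters [18]. We use it at infinite order, for vector sequences, together with Szegő's theorem. We are not aware of earlier statements of the resulting bounds.

## III. Preliminaries

### A. Assumptions

**Assumption 1.** $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter at most $D$.

**Assumption 2.** $\|\nabla f_t(x)\|\le G$ for all $x\in\mathcal X$.

**Assumption 3.** Each $f_t$ is convex and $L$-smooth on $\mathbb R^d$.

The learner never needs $L$. We take $T\ge3$ and use natural logarithms. An integral without limits is the average over the unit circle, and sets of frequencies are measured accordingly. For a power series $h$ converging in the open unit disk,
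$$\|h\|_{H^p}=\sup_{\rho<1}\Big(\int\|h(\rho z)\|^p\Big)^{1/p}.$$
For a polynomial, this is its $L^p$ quasi-norm on the circle. We identify a filter with its power series.

### B. Basic Idea: The Spectral Floor

We look for a level $\epsilon$ that the spectrum exceeds only slightly on a logarithmic scale, meaning $\int\log^+(\|\hat v\|/\epsilon)\le\theta$. The definition also allows the sequence to be continued past its end, or written as a quotient.

**Definition 1.** A *representation* of $v=(v_1,\dots,v_n)$ is a pair $(a,b)$ of power series converging in the open unit disk, with coefficients in $\mathbb R$ and $\mathbb R^d$ respectively, such that $a(0)=1$ and the first $n$ Taylor coefficients of $b/a$ are $v_1,\dots,v_n$. For $\theta\ge0$, a number $\epsilon>0$ is a *$\theta$-level* of $v$ if some representation satisfies
$$\sup_{\rho<1}\int\log\max\big\{|a(\rho z)|,\ \|b(\rho z)\|/\epsilon\big\}\le\theta .\tag{2}$$
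The *spectral floor* $S_\theta(v)$ is the infimum of the $\theta$-levels.

The left side of (2) is a form of the Nevanlinna characteristic. Every $\epsilon>S_\theta(v)$ is a $\theta$-level, and $S_\theta$ is nonincreasing in $\theta$. We call $h$ an *extension* of $v$ if $(1,h)$ is a representation. The polynomial $\hat v$ is one.

**Lemma 1.**

(a) $S_{\theta+\theta'}(v+v')\le S_\theta(v)+S_{\theta'}(v')$.

(b) For every filter $a$, the choice $e^{2\theta}=2\|a\|_{\ell_2}^2$ gives $e^{2\theta}S_\theta(v)\le2\|a\|_{\ell_2}\sqrt{V(a;v)}$. In particular, $S_1(v)\le\|v\|_{\ell_2}$, and $S_1(v)\le\sqrt{V(1-z^\tau;v)}$ for every $\tau\ge1$.

(c) For every extension $h$ and $p>0$, the choice $\theta=1/(2p)$ gives $e^{2\theta}S_\theta(v)\le2^{1/p}\|h\|_{H^p}$.

(d) Let $n\le T$ and $\|v_t\|\le G$. If $\|\hat v\|\le\sigma$ outside a set of measure $1/\log T$, then $S_1(v)\le\max\{\sigma,G\}$.

## IV. Our Approach: Spectral Interval Regret Bound

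### A. Basic Components

*a) Ridge predictor.* Fix $\epsilon>0$. After round $t$, compute
$$Q_t(\epsilon)=\min_{a_0=1}\Big\{V(a;g_{1:t})+\epsilon^2\|a\|_{\ell_2}^2\Big\}\tag{3}$$
and its minimizer $a^{(t)}$. The prediction of $g_{t+1}$ is $m_{t+1}=-\sum_{k\ge1}a^{(t)}_kg_{t+1-k}$. All past gradients are regressors, and $Q_0=\epsilon^2$.

*b) Optimism.* Let $\mathcal E=\{2^jG/T^2:0\le j\le\lceil\log_2(4T^3)\rceil\}$. In each round we start one ridge predictor for each $\epsilon\in\mathcal E$, with weight $1$. It treats earlier gradients as zero. Let $m_{t,i}$ be the output of predictor $i$, projected onto the ball of radius $G$. Set
$$M_t=\frac{\sum_i\pi_{t,i}m_{t,i}}{\sum_i\pi_{t,i}},\qquad \pi_{t+1,i}=\pi_{t,i}\exp\frac{\|g_t-M_t\|^2-\|g_t-m_{t,i}\|^2}{8G^2}.\tag{4}$$

*c) Base algorithm.* Optimistic gradient descent [8], [9], with weights $\lambda_t\ge0$ and any $y_1\in\mathcal X$, is
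$$x_t\in\arg\min_{x\in\mathcal X}\ \langle M_t,x\rangle+\tfrac{\lambda_t}2\|x-y_t\|^2,\qquad y_{t+1}\in\arg\min_{x\in\mathcal X}\ \langle g_t,x\rangle+\tfrac{\lambda_t}2\|x-y_t\|^2.\tag{5}$$
For $0\le k\le\lceil\log_2T\rceil$, let $\eta_k=2^{-k}/(4GD)$. Base learner $k$ runs (5) with $\lambda_t=1/(\eta_kD^2)$ and outputs $x_{t,k}$. All base learners share $g_t$ and $M_t$.

*d) Meta algorithm.* Following [13], let $w_{1,k}=1$ and $c_{t,k}=\langle M_t,x_{t,k}\rangle$. Choose $\mu_t$ such that
$$\sum_k\eta_kw_{t,k}e^{\eta_k(\mu_t-c_{t,k})}(\mu_t-c_{t,k})=0 .$$
A root lies between the smallest and largest $c_{t,k}$. Play the average $x_t$ of the $x_{t,k}$ with weights proportional to $\eta_kw_{t,k}e^{\eta_k(\mu_t-c_{t,k})}$. Then update
$$w_{t+1,k}=1+w_{t,k}\exp\big(\eta_k\langle g_t,x_t-x_{t,k}\rangle-\eta_k^2D^2\|g_t-M_t\|^2\big).\tag{6}$$

### B. Overall Algorithm

**Algorithm 1 (SPIRE: SPectral Interval REgret).** The inputs are $G$, $D$ and $T$. In round $t$:

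1. Start the new ridge predictors and form $M_t$ by (4).
2. Compute the base decisions by (5), and play their meta average $x_t$.
3. Observe $g_t=\nabla f_t(x_t)$ and update (3)–(6).

**Theorem 1.** *Under Assumptions 1–3, SPIRE satisfies, simultaneously for all intervals $I$, all comparators $u_t\in\mathcal X$, and all $\theta\in[0,\log T]$,*
$$\mathrm{Reg}_I(u)\le O\Big(e^{2\theta}S_\theta(v)\sqrt{D\Lambda_I}+(G+e^{4\theta}LD)\Lambda_I\Big),$$
*where $v=(\nabla f_t(u_t))_{t\in I}$ and $\Lambda_I=D\log T+P_I$. The hidden constant is absolute.*

The bound involves only gradients at the comparator, so it does not depend on the learner's trajectory. Parts (b) and (c) of Lemma 1 give the last two rows of Table I.

**Remark 1.** Other predictors, such as those behind the third and fourth rows of Table I, can be added to the pool in (4). SPIRE stores all gradients and solves linear systems of size up to $t$. Its cost is polynomial, but much larger than that of [7].

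### C. Key Analysis of SPIRE

The usual analysis of ridge regression bounds the sum of the leverages, which grows with the number of regressors. Here the regressors are shifts of the target sequence. As a result, the leverage is controlled by the current value of the ridge objective.

**Lemma 2.** *For every sequence in $\mathbb R^d$, the ridge predictor satisfies*
$$\|g_t-m_t\|^2\le\frac{Q_{t-1}}{\epsilon^2}\,(Q_t-Q_{t-1}).\tag{7}$$
*Consequently $\sum_{t\le n}\|g_t-m_t\|^2\le Q_n^2/(2\epsilon^2)$.*

*Proof.* For $t=1$ we have $m_1=0$ and $Q_1=\epsilon^2+\|g_1\|^2$, so (7) holds. In general, only $a_0,\dots,a_{t-1}$ affect $V(a;g_{1:t})$. On these coordinates, the objective (3) has the matrix
$$(R_t)_{jk}=\epsilon^2\mathbf 1\{j=k\}+\sum_{s\le t}\langle g_{s-j},g_{s-k}\rangle,\qquad0\le j,k<t.$$
Deleting row and column $0$ of $R_t$ leaves exactly $R_{t-1}$. The Schur complement formula therefore gives $Q_t=\det R_t/\det R_{t-1}$, where $\det R_0=1$.

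Let $t\ge2$, and view both objectives as functions of $(a_1,\dots,a_{t-1})$. The quadratic part of the objective at time $t-1$ is the block-diagonal matrix $H=\mathrm{diag}(R_{t-2},\epsilon^2)$. At time $t$ it is $H+X^\top X=R_{t-1}$, where $X=[g_{t-1},\dots,g_1]$. Hence
$$\det(\mathrm{Id}+XH^{-1}X^\top)=\frac{\det R_{t-1}}{\epsilon^2\det R_{t-2}}=\frac{Q_{t-1}}{\epsilon^2}.$$
Put $e_t=g_t-m_t$. Expanding around $a^{(t-1)}$ gives
$$Q_t-Q_{t-1}=\min_\beta\big\{\beta^\top H\beta+\|e_t+X\beta\|^2\big\}=e_t^\top(\mathrm{Id}+XH^{-1}X^\top)^{-1}e_t .$$
All eigenvalues of $\mathrm{Id}+XH^{-1}X^\top$ are at least $1$, so the largest is at most the determinant. This proves (7). Finally, sum using $2Q_{t-1}(Q_t-Q_{t-1})\le Q_t^2-Q_{t-1}^2$. ∎

**Lemma 3.** *If $\epsilon$ is a $\theta$-level of $g_{1:n}$, then $Q_n(\epsilon)\le2e^{2\theta}\epsilon^2$. Hence*
$$\sum_{t\le n}\|g_t-m_t\|^2\le2e^{4\theta}\epsilon^2.\tag{8}$$

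*Proof.* Let $(a,b)$ satisfy (2), fix $\rho<1$, and write $a_\rho(z)=a(\rho z)$ and $b_\rho(z)=b(\rho z)$. This pair represents the damped sequence $g^\rho_t=\rho^{t-1}g_t$.

Take a real polynomial $c$ with $c(0)=1$. Applied to $g^\rho$, the filter $ca_\rho$ produces the first $n$ coefficients of $cb_\rho$. By Parseval's identity, its ridge objective is at most $\int|c|^2W$, where $W=\|b_\rho\|^2+\epsilon^2|a_\rho|^2$. By Szegő's theorem (Appendix D), the infimum over $c$ is
$$\exp\int\log W\le2\epsilon^2e^{2\theta}.$$
Since $Q_n$ is a ratio of positive determinants, it is continuous in the data. Let $\rho\to1$ and apply Lemma 2. ∎

The remaining two components are analyzed by standard arguments.

**Lemma 4.** *For every interval $I$, and every predictor $i$ started in its first round,*
$$E_I:=\sum_{t\in I}\|g_t-M_t\|^2\le\sum_{t\in I}\|g_t-m_{t,i}\|^2+8G^2\log(T|\mathcal E|).$$

**Lemma 5.** *For every interval and comparator sequence,*
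$$\sum_{t\in I}\langle g_t,x_t-u_t\rangle\le O\big(\sqrt{D\Lambda_IE_I}+G\Lambda_I\big).$$

*Proof of Theorem 1.* Let $\delta^2=\sum_{t\in I}\|g_t-v_t\|^2$ and $\epsilon_0=S_\theta(v)+\delta+G/T^2$. Since $S_\theta(v)\le GT$ and $\delta\le2G\sqrt T$, some $\epsilon\in\mathcal E$ lies in $[\epsilon_0,2\epsilon_0]$.

By Lemma 1(a,b), $S_{\theta+1}(g_I)\le S_\theta(v)+\delta<\epsilon$. Apply (8) to the predictor with parameter $\epsilon$ started in the first round of $I$. Projection only reduces its error. Lemma 4 and $e^{2\theta}\le T^2$ then give
$$\sqrt{E_I}\le O\big(e^{2\theta}(S_\theta(v)+\delta)+G\sqrt{\log T}\big).$$
As in [7], [11], smoothness (Appendix D) supplies a negative term:
$$\mathrm{Reg}_I(u)\le\sum_{t\in I}\langle g_t,x_t-u_t\rangle-\frac{\delta^2}{2L}.\tag{9}$$
Insert Lemma 5, and eliminate $\delta$ using $C\delta-\delta^2/(2L)\le LC^2/2$ with $C=O(e^{2\theta}\sqrt{D\Lambda_I})$. If $L=0$, then $\delta=0$ and this step is not needed. ∎

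## V. Towards Scale-Free and Optimal Guarantees

### A. A Scale-Free Algorithm

On the whole horizon, the logarithm and the knowledge of $G$ can both be removed. Fix $\theta\ge0$. Once a nonzero gradient has appeared, let $\epsilon_t$ solve $Q_t(\epsilon)=2e^{2\theta}\epsilon^2$, and let $M_{t+1}$ be the ridge prediction with parameter $\epsilon_t$. Before that, predict zero. Run (5) with $\lambda_t=D^{-1}(\sum_{s<t}\|g_s-M_s\|^2)^{1/2}$.

**Theorem 2.** *Under Assumption 1, for arbitrary convex losses, every $T$ and every $u\in\mathcal X$,*
$$\mathrm{Reg}_{[1,T]}(u)\le4e^{2\theta}D\,S_\theta(g_{1:T}).$$
*In particular, the choice $\theta=1/(2p)$ gives*
$$\mathrm{Reg}_{[1,T]}(u)\le4\cdot2^{1/p}D\,\|h\|_{H^p}\quad\text{for every extension $h$ of }g_{1:T}.\tag{10}$$
*If Assumption 3 also holds and $\theta\ge1$, the regret is at most $4e^{2\theta}DS_{\theta-1}(v)+8e^{4\theta}LD^2$, where $v_t=\nabla f_t(u)$.*

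### B. Lower Bounds

**Theorem 3.** *Consider linear losses on $[-1,1]$ and any algorithm, possibly randomized.*

*(a) For every $n\ge1$ and $\theta\ge\frac12\log(2n+2)$, there is a sequence of length $2n$, with $|g_t|\le1$ and $e^{2\theta}S_\theta(g)\le2\sqrt{n+1}$, on which the expected regret is at least $\sqrt{n/2}-1$. This sequence has a filter with $V(a;g)\le1$ and $\|a\|_{\ell_2}\sqrt{V(a;g)}\le\sqrt{n+1}$.*

*(b) For every $p\in(0,1/2]$, there is a sequence with an extension $h\ne0$ on which the expected regret is at least $c\,p\,2^{1/p}\|h\|_{H^p}$. Here $c>0$ is absolute.*

By (a), neither $e^{2\theta}$ nor $\|a\|_{\ell_2}$ can be replaced by a smaller power in the leading term of Theorem 1. A learner who knew the filter would have constant regret on these sequences, so the factor is a cost of adaptation.

By (b), the base $2$ in (10) is optimal. That construction uses one large gradient, so it concerns bounds without an additive $GD$ term.

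### C. A Universal Szegő Theorem

Let $\nu:[0,1]\to(0,\infty)$ be nonincreasing. Let $\mathcal H_\nu$ consist of the bounded analytic functions $h=\sum_{t\ge1}g_tz^{t-1}$, with $g_t\in\mathbb R^d$, such that for every $x\in[0,1]$, the set of frequencies where $\|h\|>\nu(x)$ has measure at most $x$. Membership limits how much of the spectrum is large, and says nothing about where.

**Theorem 4.** *Let $\Gamma(\nu)=\exp\big(2\int_0^{1/2}\log\nu(x)\,dx\big)$. In every dimension,*
$$\tfrac12\,\Gamma(\nu)\ \le\ \inf_{\text{predictors}}\ \sup_{h\in\mathcal H_\nu}\Big(\sum_{t\ge1}\|g_t-m_t\|^2\Big)^{1/2}\ \le\ \sqrt2\,\Gamma(\nu).$$
*The infimum is over all rules computing $m_t$ from $g_{1:t-1}$. The ridge predictor with $\epsilon=\nu(1/2)$ achieves the upper bound.*

If the arrangement of $\nu$ were known, Szegő's filter would achieve $\exp\int_0^1\log\nu$. Not knowing it costs exactly the quieter half of the spectrum, up to a constant factor. The reason is that two sequences can be loud on complementary halves of the circle, agree for a long time, and then separate.

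## VI. Implications and Applications

### A. Implications for Problem-Dependent Bounds

**Corollary 1.** *SPIRE has $\mathrm{Reg}_I(u)\le O(B\sqrt{D\Lambda_I}+(G+LD)\Lambda_I)$ for each of the following choices of $B$.*

1. *$G\sqrt{|I|}$ and $\sqrt{V_I}$; also $(L\sum_{t\in I}f_t(u_t))^{1/2}$ if the losses are nonnegative on $\mathbb R^d$.*
2. *$\big(\tau G^2+\sum_{t=r+\tau}^s\|v_t-v_{t-\tau}\|^2\big)^{1/2}$, for any period $\tau$.*
3. *Any $\sigma$ such that $\|\hat v\|\le\sigma$ outside a set of frequencies of measure $1/\log T$.*
4. *$\sum_{j\le k}S_1(v^{(j)})$, for any decomposition $v=\sum_{j\le k}v^{(j)}$, with constants depending on $k$.*

Item 1 recovers the interval dynamic bounds of [7] up to logarithmic factors, when $G$ is known. Item 3 says that spectral peaks are free, however many and however high, provided their total width is small. Item 4 covers mixtures such as a trend plus two seasonal cycles plus noise.

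The improvement over the earlier measures can be as large as possible.

**Proposition 1.** *For all large $T$, there is a sequence with $\|g_t\|\le1$ and $S_1(g_{1:T})\le1$ such that:*

- *$V(a;g)+m=\tilde\Omega(T)$ for every $m$ and every filter of order $m$;*
- *$V(a;g)+\|a\|_{\ell_1}^2=\tilde\Omega(T)$ for every filter;*
- *$\|h\|_{H^1}^2=\tilde\Omega(T)$ for every extension.*

### B. Application to Hidden Linear Dynamics

Gradient variation is the input energy of the system $v_{t+1}=v_t+w_t$. The same kind of bound holds for every contractive system, including those with eigenvalues anywhere on the unit circle.

**Corollary 2.** *Suppose that on $I=[r,s]$,*
$$v_t=C\xi_t+\zeta_t,\qquad\xi_{t+1}=A\xi_t+Uw_t,\qquad\|A\|_{\rm op}\le1,$$
*for some real matrices $A,U,C$ and arbitrary sequences $w,\zeta$. Then Corollary 1 holds with*
$$B=\|C\|_F\|\xi_r\|+\|C\|_F\|U\|_F\|w\|_{\ell_2}+\|\zeta\|_{\ell_2}.$$

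The learner is given neither the matrices nor the inputs, and the dimension of the hidden state does not appear.

### C. Application to the Stochastically Extended Adversarial Model

In the model of [23], regret depends on the drift of the mean gradient and on the total noise variance. When the noise is correlated over time, a smaller spectral quantity can replace the variance.

**Corollary 3.** *Fix $I$, $u$ and $q\in(0,1]$. Suppose that Assumptions 1–3 hold almost surely and $\nabla f_t(u)=\bar v_t+\zeta_t$, with $\|\bar v_t\|\le G$ and arbitrary dependence over time. Put $\Sigma_I^2=\mathbb E\sum_{t=r+1}^s\|\bar v_t-\bar v_{t-1}\|^2$ and $\phi=\mathbb E\|\hat\zeta_I\|^2$. Then*
$$\mathbb E\,\mathrm{Reg}_I(u)\le O_q\Big(D\big(\Sigma_I+\|\phi\|_{L^q}^{1/2}\big)\sqrt{\log T}+(GD+LD^2)\log T\Big).$$

At $q=1$, the quantity $\|\phi\|_{L^1}=\sum_{t\in I}\mathbb E\|\zeta_t\|^2$ is the usual variance term.

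## VII. Conclusions

Gradient variation, small loss and seasonality are instances of one property, a low spectral floor. Ridge regression on the entire past exploits this property without knowing its cause, and the resulting guarantee holds on every interval. Two questions remain open: whether the same guarantee is possible with polylogarithmic work per round, and what the best constant in (10) is when an additive $GD\,\mathrm{polylog}\,T$ term is allowed.

## Appendix A. Proofs for Sections III and IV

### A. Proof of Lemma 1

(a) Let $(a,b)$ and $(a',b')$ witness the levels $\epsilon$ and $\epsilon'$. The pair $(aa',a'b+ab')$ represents $v+v'$. Pointwise,
$$\max\Big\{|aa'|,\frac{\|a'b+ab'\|}{\epsilon+\epsilon'}\Big\}\le\max\Big\{|a|,\frac{\|b\|}\epsilon\Big\}\max\Big\{|a'|,\frac{\|b'\|}{\epsilon'}\Big\}.$$
Take logarithms and integrate.

In the remaining parts we may assume $v\ne0$.

(b) Let $b$ consist of the first $n$ terms of $a\hat v$, so that $\|b\|_{\ell_2}^2=V(a;v)$. By Jensen's inequality and Parseval's identity, the left side of (2) is at most $\frac12\log(\|a\|_{\ell_2}^2+V(a;v)/\epsilon^2)$. Take $\epsilon=\sqrt{V(a;v)}/\|a\|_{\ell_2}$. The filters $1$ and $1-z^\tau$ have $\theta\le\log2<1$.

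(c) Use $\log^+x\le x^p/(ep)$ with $\epsilon=(2/e)^{1/p}\|h\|_{H^p}$.

(d) Take $\epsilon=\max\{\sigma,G\}$. Then $\log^+(\|\hat v\|/\epsilon)$ is at most $\log T$, and vanishes outside the exceptional set. ∎

### B. Proof of Lemma 4

The function $y\mapsto\exp(-\|y\|^2/(8G^2))$ is concave on $\|y\|\le2G$. By Jensen's inequality, update (4) does not increase the total weight. The total weight is therefore at most $T|\mathcal E|$, the number of predictors ever started. Take the logarithm of the weight of predictor $i$ at the end of $I$. ∎

### C. Proof of Lemma 5

Write $e_t=g_t-M_t$. Adding the optimality inequalities of the two steps in (5) gives, for the iterates of (5) and any $u\in\mathcal X$,
$$\langle g_t,x_t-u\rangle\le\langle e_t,x_t-y_{t+1}\rangle+\tfrac{\lambda_t}2\big(\|u-y_t\|^2-\|u-y_{t+1}\|^2-\|x_t-y_{t+1}\|^2\big).\tag{11}$$
Apply this to base learner $k$. Young's inequality and $\|u_t-y_t\|^2-\|u_{t-1}-y_t\|^2\le2D\|u_t-u_{t-1}\|$ give
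$$\sum_{t\in I}\langle g_t,x_{t,k}-u_t\rangle\le\frac{1/2+P_I/D}{\eta_k}+\frac{\eta_kD^2}2E_I.\tag{12}$$

For the meta algorithm, the choice of $\mu_t$ ensures $\langle M_t,x_t\rangle=\mu_t$. Let $r_k=\langle g_t,x_t-x_{t,k}\rangle$ and $o_k=\mu_t-c_{t,k}$. Then $\eta_k|r_k-o_k|\le\eta_kD\|e_t\|\le1/2$. We use $e^{y-y^2}\le1+y$ for $|y|\le1/2$, and $e^y(1-y)\le1$, to obtain
$$e^{\eta_kr_k-\eta_k^2D^2\|e_t\|^2}\le e^{\eta_ko_k}\big(1+\eta_k(r_k-o_k)\big)\le1+\eta_ke^{\eta_ko_k}r_k .$$
By the definition of $x_t$, $\sum_kw_{t,k}\eta_ke^{\eta_ko_k}r_k=0$. So the total weight grows by at most $N=1+\lceil\log_2T\rceil$ per round. Every weight is at least $1$ at the start of $I$, and hence
$$\sum_{t\in I}\langle g_t,x_t-x_{t,k}\rangle\le\frac{\log((T+1)N)}{\eta_k}+\eta_kD^2E_I.\tag{13}$$
The sum of (12) and (13) is $O(\Lambda_I/(D\eta_k)+\eta_kD^2E_I)$. Since $E_I\le4G^2T$, the grid contains a rate within a factor $2$ of $\min\{\eta_0,\sqrt{\Lambda_I/(D^3E_I)}\}$. This rate gives the claim. ∎

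## Appendix B. Proofs for Section V

### A. Proof of Theorem 2

Let $\kappa=2e^{2\theta}$, and let $g_{t_0}$ be the first nonzero gradient. If there is none, the linearized regret is zero.

For $t\ge t_0$, every filter has $V(a;g_{1:t})\ge\|g_{t_0}\|^2$. So $Q_t(\epsilon)/\epsilon^2$ decreases strictly and continuously from $\infty$ to $1$ as $\epsilon$ grows. Thus $\epsilon_t$ is well defined. It is nondecreasing in $t$ because $Q_t$ is.

For $t>t_0$, inequality (7) and the monotonicity of $Q_t$ in $\epsilon$ give
$$\|e_t\|^2\le\kappa\big(Q_t(\epsilon_t)-Q_{t-1}(\epsilon_{t-1})\big)=\kappa^2(\epsilon_t^2-\epsilon_{t-1}^2).$$
Also $\|e_{t_0}\|^2\le Q_{t_0}(\epsilon_{t_0})\le\kappa^2\epsilon_{t_0}^2$. By Lemma 3, every $\theta$-level is at least $\epsilon_T$. Therefore
$$E:=\sum_{t\le T}\|e_t\|^2\le\kappa^2S_\theta(g_{1:T})^2 .$$

In (11), use $\langle e_t,x_t-y_{t+1}\rangle\le\frac{\|e_t\|^2}{2\lambda_{t+1}}+\frac{\lambda_{t+1}}2\|x_t-y_{t+1}\|^2$, with $0/0=0$. Summing gives
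$$\sum_t\langle g_t,x_t-u\rangle\le\sum_t\frac{\|e_t\|^2}{2\lambda_{t+1}}+D^2\lambda_{T+1}\le2D\sqrt E.$$
This proves the first claim, and Lemma 1(c) gives (10). For smooth losses, combine $S_\theta(g)\le S_{\theta-1}(v)+\delta$ with (9) and maximize over $\delta$. ∎

### B. Proof of Theorem 3

(a) Choose $\beta\in(0,1]$ with $2(1+n/\beta^2)=e^{2\theta}$. Let $g_1=\beta$ and $g_2=\dots=g_n=0$, and let $g_{n+1},\dots,g_{2n}$ be independent uniform signs.

Define $a_k=-g_{k+1}/\beta$ for $n\le k<2n$, and $a_k=0$ for all other $k\ge1$. Then $V(a;g)=\beta^2$ and $\|a\|_{\ell_2}^2=1+n/\beta^2$. Lemma 1(b) gives the bound on the spectral floor.

The learner's expected loss is at least $-1$. By Khintchine's inequality, the best comparator has expected loss $-\mathbb E|\sum_tg_t|\le-\sqrt{n/2}$. Some realization therefore has the stated regret.

(b) Write $z=e^{i\omega}$. Let $s(\omega)$ be the even function that equals $1$ on $[0,\frac\pi2-p]$, equals $-1$ on $[\frac\pi2+p,\pi]$, and is linear in between. It has mean zero and real Fourier coefficients $s_k$. The series $\psi=2\sum_{k\ge1}s_kz^k$ satisfies $\psi(0)=0$, $\mathrm{Re}\,\psi=s$ on the circle, and $\|\partial_\omega\psi\|_{L^2}=O(p^{-1/2})$. For $K\ge2$, put
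$$F_\pm=\pm K^{1\pm\psi},\qquad\text{so that}\quad F_\pm(0)=\pm K,\quad|F_\pm|=K^{1\pm s}.$$

Let $\chi_+$ be even, equal to $1$ on $[0,\frac\pi2-2p]$, equal to $0$ on $[\frac\pi2-p,\pi]$, and linear in between. Let $\chi_-(\omega)=\chi_+(\pi-\omega)$, and set $\varphi=\chi_-F_++\chi_+F_-$.

On the support of $\chi_\mp$ we have $|F_\pm|=1$. Hence $|\varphi|\le1$ and $\|\partial_\omega\varphi\|_{L^2}=O(p^{-1/2}\log K)$. The Fourier coefficients $\varphi_k$ are real. By Cauchy–Schwarz,
$$\sum_k|\varphi_k|\le1+2\|\partial_\omega\varphi\|_{L^2}\le K/4$$
when $K=C_0/p$ for a sufficiently large absolute constant $C_0$.

Define the analytic functions $h_\pm=z^n\big(F_\pm-\sum_{|k|\le n}\varphi_kz^k\big)$. As $n\to\infty$, their moduli converge uniformly to $|F_\pm-\varphi|$. These limits are at most $2K^2$, and each vanishes on a set of measure at least $\frac12-p$. Since $(\frac12+p)^{1/p}\le e^22^{-1/p}$, for large $n$ we have
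$$\|h_\pm\|_{H^p}\le15K^22^{-1/p}.$$

The two functions share their first $n$ coefficients $\varphi_{-n},\dots,\varphi_{-1}$, up to a common sign. Their next coefficients are $\pm K-\varphi_0$. Present these $n+1$ gradients, choosing between $h_+$ and $h_-$ uniformly. The learner's expected loss is at least $-K/4$, while the best comparator's loss is at most $-3K/4$. So one of the two sequences forces regret at least
$$K/2\ge\frac{p\,2^{1/p}}{30C_0}\,\|h_\pm\|_{H^p}.\qquad∎$$

### C. Proof of Theorem 4

*Upper bound.* Let $\epsilon=\nu(1/2)$ and $\theta=\int_0^{1/2}\log(\nu(x)/\epsilon)\,dx$. For $h\in\mathcal H_\nu$, the function $\log^+(\|h\|/\epsilon)$ is bounded and subharmonic. Its circle averages are thus at most its boundary average, which is at most $\theta$. So $\epsilon$ is a $\theta$-level of every prefix. Apply (8), noting that $e^{2\theta}\epsilon=\Gamma(\nu)$.

*Lower bound.* It suffices to take $d=1$. Write $x=|\omega|/\pi$ for $|\omega|\le\pi$, and fix a small $\gamma>0$. Let $F$ be the outer function whose modulus is

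- $\nu(x)$ for $x\le\frac12-\gamma$,
- $\nu(1-x)$ for $x\ge\frac12+\gamma$,
- $\nu(1)$ in between.

Then $F(0)\to\Gamma(\nu)$ as $\gamma\to0$.

Let $\chi$ be a Fejér mean of the indicator of $\{x\le\frac12\}$. It is an even trigonometric polynomial with $0\le\chi\le1$. For large degree $n$, it lies within $\nu(1)/\nu(0)$ of that indicator wherever $|x-\frac12|\ge\gamma$. Put
$$h_+=z^n\chi F,\qquad h_-=z^n(\chi-1)F .$$
Both functions are bounded and analytic, with real coefficients. They satisfy $|h_+|\le\nu(x)$ and $|h_-|\le\nu(1-x)$, so both lie in $\mathcal H_\nu$.

Since $h_+-h_-=z^nF$, their first $n$ coefficients agree and their next coefficients differ by $F(0)$. Every predictor therefore errs by at least $F(0)/2$ on one of them. Let $\gamma\to0$. ∎

## Appendix C. Proofs for Section VI

We apply Theorem 1 with constant values of $\theta$. If such a value exceeds $\log T$, then $T$ is bounded and the trivial bound $GDT$ suffices.

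### A. Proof of Corollary 1

Items 2, 3 and 4 follow from parts (b), (d) and (a) of Lemma 1. For item 1, use Lemma 1(b) with the following three estimates:

- $\|v\|_{\ell_2}^2\le G^2|I|$;
- $V(1-z;v)\le G^2+2V_I+2L^2DP_I$;
- $\|v_t\|^2\le2Lf_t(u_t)$ for nonnegative losses.

The extra terms in the second estimate are absorbed by $(G+LD)\Lambda_I$. ∎

### B. Proof of Proposition 1

Let $\ell=\lceil\log_2T\rceil$, $n=\lfloor T/\ell\rfloor$ and $k=\lfloor n/(10\ell)\rfloor=\tilde\Theta(T)$.

*The taper.* Convolve $\ell$ copies of the uniform distribution on $n$ consecutive integers, and place the result in $[1,T]$. Its maximum is at least $1/T$, and its consecutive values differ by at most $1/n^2$. Rescale it to a sequence $\chi$ with maximum $1$. Then $|\chi_{t+1}-\chi_t|\le2\ell/n$, so $\chi\ge1/2$ on a window $J$ of $k$ consecutive rounds. Moreover,
$$|\hat\chi(e^{i\omega})|\le T\big(\pi/(n|\omega|)\big)^\ell\le1\qquad\text{for }2\pi/n\le|\omega|\le\pi.$$

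*The frequencies.* Let $\omega_j=2\pi j/k$ for $j\le k$. By Hoeffding's inequality and a union bound, there are $\omega'_1,\dots,\omega'_k$ with
$$\Big|\frac1k\sum_j\cos\tau\omega_j'\Big|\le\mu:=\sqrt{4\log(2T)/k}\qquad\text{for }1\le\tau\le T.$$
Define the unit vectors $\phi_t=k^{-1/2}(\cos\omega_jt,\sin\omega_jt)_{j\le k}$, and define $\phi_t'$ likewise from the $\omega_j'$. Set $g_t=\chi_t(\phi_t,\phi_t')/\sqrt2$.

*The floor.* We have $\|\hat g\|\le1$ at all frequencies at distance at least $2\pi/n$ from every $\pm\omega_j$ and $\pm\omega'_j$. The other frequencies have measure at most $8k/n\le1/\log T$. Lemma 1(d) gives $S_1(g)\le1$.

*The earlier measures.* Any $k$ consecutive vectors $\phi_t$ are orthonormal, and $|\langle\phi'_s,\phi'_t\rangle|\le\mu$ for $s\ne t$.

- If $a$ has order less than $k$, pair its residual at $t\in J$ with $(\phi_t,0)$. This gives $V(a;g)\ge k/8$.
- If $\|a\|_{\ell_1}\le1/(4\mu)$, pair the residual with $(0,\phi_t')$. This gives $V(a;g)\ge k/32$. Otherwise $\|a\|_{\ell_1}^2\ge k/(64\log2T)$.
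- The polynomial $\sum_{t\in J}(\phi_t,0)z^{t-1}$ has norm $\sqrt k$ everywhere on the circle. Its coefficient pairing with any extension $h$ is at least $k/\sqrt8$. Hence $\|h\|_{H^1}\ge\sqrt{k/8}$. ∎

### C. Proof of Corollary 2

Let $R(z)=(\mathrm{Id}-zA)^{-1}$. For a complex vector $y\ne0$, the function $\varphi=y^*Ry$ satisfies $\mathrm{Re}\,\varphi\ge(1-|z|)\|Ry\|^2>0$. Thus $|\varphi|^{1/2}\le\sqrt2\,\mathrm{Re}\sqrt\varphi$. By the mean value property, every circle average of $|\varphi|^{1/2}$ is at most $\sqrt2\|y\|$. Polarization and homogeneity then give
$$\int|x^\top R(\rho z)y|^{1/2}\le4\sqrt2\,(\|x\|\|y\|)^{1/2}\qquad\text{for all real vectors }x,y.$$

Take $x=C^\top\sigma$ and $y=U\sigma'$, where $\sigma,\sigma'$ are independent vectors of uniform signs, and average. Two applications of the Kahane–Khintchine inequality give $\|CRU\|_{H^{1/2}}=O(\|C\|_F\|U\|_F)$, with the Frobenius norm on matrix values. The same holds with the column $\xi_r$ in place of $U$.

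The function $h=CR\xi_r+zCRU\hat w+\hat\zeta$ is an extension of $v$. Hölder's inequality, with $\frac52=2+\frac12$, gives $\|h\|_{H^{2/5}}=O(B)$. Apply Lemma 1(c) and Theorem 1. ∎

### D. Proof of Corollary 3

By Lemma 1, with $p=2q$,
$$S_{1+1/(4q)}(v)\le\Big(G^2+\sum_{t=r+1}^s\|\bar v_t-\bar v_{t-1}\|^2\Big)^{1/2}+\|\hat\zeta_I\|_{L^{2q}} .$$
For $q\le1$, the functional $\|\cdot\|_{L^q}$ is concave on nonnegative functions. Hence $\mathbb E\|\hat\zeta_I\|_{L^{2q}}^2\le\|\phi\|_{L^q}$. Take expectations in Theorem 1 and apply Jensen's inequality. ∎

## Appendix D. Supporting Lemmas

**Szegő's theorem** [26]. For integrable $W\ge0$ on the circle, $\inf_c\int|c|^2W=\exp\int\log W$, where $c$ ranges over polynomials with $c(0)=1$. If $W(\bar z)=W(z)$, real coefficients suffice, by convexity.

**Outer functions** [27]. If $W$ is bounded above and away from zero, there is a bounded analytic $F$ with $|F|=W$ almost everywhere on the circle and $F(0)=\exp\int\log W$. If $W(\bar z)=W(z)$, its coefficients are real.

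**Smoothness** [28, Theorem 2.1.5]. If $f$ is convex and $L$-smooth on $\mathbb R^d$, then
$$f(x)-f(u)\le\langle\nabla f(x),x-u\rangle-\tfrac1{2L}\|\nabla f(x)-\nabla f(u)\|^2.$$

**Kahane–Khintchine inequality.** For independent uniform signs $\sigma_j$ and vectors $y_j$ in a Hilbert space, $\mathbb E\|\sum_j\sigma_jy_j\|^{1/2}\ge c\,(\sum_j\|y_j\|^2)^{1/4}$, where $c>0$ is absolute. Also $\mathbb E|\sum_{j\le n}\sigma_j|\ge\sqrt{n/2}$.
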